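# The Price of Dimension in Online Linear Regression with Paid Stochastic Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the dimension $d$ affects regret in online linear regression when the learner can pay to reduce feature noise. Merlis, Jang and Cesa-Bianchi proved bounds of order $d\sqrt T$ for known noise covariances and $d^{2/3}T^{2/3}$ for unknown ones, and left the optimal dependence on $d$ open. Under their assumptions, and up to logarithmic factors, we show that the minimax regret with known covariances is $\sqrt T+d$ for all $d\le T$. With unknown covariances, we achieve regret $T^{2/3}+d^{4/7}T^{3/7}$. The dimension is therefore free up to $d=T^{5/12}$, and we prove that the exponent $5/12$ is sharp. For Gaussian instances, the threshold moves to $T^{1/2}$, and the minimax regret is $T^{2/3}+d^{1/3}T^{1/2}$ for all $d\le T^{3/5}$. Our main tool is a recursive decomposition of the feature space that lets different payments share samples even when the noise is unknown.

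## 1 Introduction

A learner who predicts from measured features can often buy better measurements. It must then learn both how much to spend and how to predict from measurements of that quality. Merlis, Jang and Cesa-Bianchi (2025) modeled this as online linear regression in which the covariance of the feature noise decreases with the payment. They determined the optimal dependence of the regret on the horizon $T$, but their bounds multiply it by a power of the dimension $d$. Both guarantees become vacuous at $d=\sqrt T$.

The payment is a single number, and the $d$-dimensional part of the problem is least squares, which is cheap to learn online. One may therefore hope that the two costs add. The obstacle is that the best predictor changes with the payment, so the learner faces many regression problems at once.

We begin with known noise covariances. Here the costs do add: we obtain regret $O(\sqrt{T\ln T}+d\ln^3T)$, which is optimal in both parameters up to logarithms.

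We then turn to unknown covariances, where our main contribution lies. A decreasing family of covariance matrices can change substantially only in a few directions at a time. We learn these directions and share samples across payments in all the others. This preserves the one-dimensional rate $T^{2/3}$ for $d\le T^{5/12}$. A new lower bound shows that this rate is unattainable for any larger power of $T$, because searching for the best payment forces the learner to use predictors it has not had time to learn. In particular, the additive rate $T^{2/3}+d$ is impossible.

The table gives the rates for $d\le T$, omitting logarithms and scale parameters.

| Covariances | Merlis et al. | Our upper bound | Our lower bound |
|---|---|---|---|
| Known | $d\sqrt T$ | $\sqrt T+d$ | $\sqrt T+d$ |
| Unknown | $d^{2/3}T^{2/3}$ | $T^{2/3}+d^{4/7}T^{3/7}$ | $T^{2/3}+d^{4/19}T^{11/19}+d^{1/3}T^{1/2}+d$ |
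| Unknown, Gaussian | $d^{2/3}T^{2/3}$ | $T^{2/3}+d^{1/3}T^{1/2}+d^{3/4}T^{1/4}$ | $T^{2/3}+d^{1/3}T^{1/2}+d$ |

The terms $\sqrt T$ and $T^{2/3}$ in the last column are due to Merlis et al.

**Outline.** Section 2 reviews earlier work and Section 3 recalls the model. Sections 4 and 5 treat known and unknown covariances, and Section 6 describes the remaining gaps. Complete proofs are in the appendices.

## 2 Related Work

**Online learning with paid or noisy features.** Cesa-Bianchi, Shalev-Shwartz and Shamir (2011) study noisy features without payments, and van der Hoeven et al. (2023) study paid binary experts. From Merlis et al. (2025) we take the model, the payment grid, the correction that transfers a loss estimate between known noise levels, and a scalar noise profile under which all payments are equally good. The closest subsequent work is by Kim, Jang and Yun (2026). For the logistic loss, and under a stronger ordering of the noise distributions, their bounds scale as $\sqrt{dT}$ and $d^{1/3}T^{2/3}$. When the noise is unknown, both papers learn each payment from its own samples only.

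**Bandits with ordered actions.** We use phased elimination (Even-Dar, Mannor and Mansour 2006). Playing the most informative surviving action appears in Zhao and Chen (2019), and Kim et al. (2026) apply it to payments. Hiding a slightly better action in a flat region is the standard lower-bound device for Lipschitz bandits (Kleinberg 2004). Our log-determinant potential is familiar from linear bandits (Abbasi-Yadkori, Pál and Szepesvári 2011).

**High-dimensional least squares.** Newton steps with an approximate Hessian are a known method for constrained least squares (e.g., Pilanci and Wainwright 2016). The variance estimate in our concentration lemma is in the spirit of Jeong et al. (2022). Our Gaussian bound uses the fact that the optimal risk is easier to estimate than the optimal predictor; see Kong and Valiant (2018) and, for bandits, Foster, Krishnamurthy and Luo (2019).

## 3 Setting

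In round $t\in[T]$, the learner chooses a payment $c_t\in[0,1]$ and a vector $\nu_t\in\mathbb R^d$ as a possibly randomized function of its past observations. A hidden vector $x_t\sim D_x$ and an independent zero-mean noise $n_t\sim D_n(c_t)$ are drawn afresh. The learner sees $\hat x_t=x_t+n_t$, predicts $\hat x_t^\top\nu_t$, and then sees $y_t=x_t^\top\theta^*$. Let $\Sigma_x$ and $\Sigma_n(c)$ be the second-moment matrices of $D_x$ and $D_n(c)$, and put $\Sigma(c)=\Sigma_x+\Sigma_n(c)$.

**Additional notations.** We write $\|u\|_A^2=u^\top Au$ and denote the Euclidean unit ball by $\mathbb B$. Implicit constants are absolute, $\tilde O$ hides only powers of $\ln T$, and $T\ge2$.

**Regularity assumptions.** These are the assumptions of Merlis et al. The profile is monotone, meaning that $\Sigma_n(c')\preceq\Sigma_n(c)$ for $c\le c'$, and $\Sigma(1)\succ0$. The vectors $x_t-\mathbb Ex_t$ and $n_t$ are $R^2$-subgaussian, and $\|\theta^*\|,\|\mathbb Ex_t\|\le S$.

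**Optimality criterion.** For a weight $\lambda>0$, the loss is
$$\ell(c,\nu)=\mathbb E(\hat x^\top\nu-y)^2+\lambda c=\|\nu\|^2_{\Sigma(c)}-2\nu^\top\Sigma_x\theta^*+\mathbb Ey^2+\lambda c .$$
The benchmark $\ell^*$ is its infimum over $c\in[0,1]$ and $\|\nu\|\le S$. The learner knows $R,S,\lambda$ and $T$. Set
$$\sigma^2=5S^2(R^2+S^2),\qquad \bar\lambda=\min\{1,\lambda/\sigma^2\}.$$

**Claim 1.** *If losses are measured in units of $\sigma^2$, we may assume that the comparators range over $\mathbb B$, that $\lambda=\bar\lambda\le1$, and that $\Sigma(c)\preceq\mathrm{Id}$. We may also assume that, for $\nu\in\mathbb B$, the mean squared error is at most $1$, and $\hat x^\top\nu$ and $y$ have subgaussian norm $O(1)$.*

All algorithms and upper-bound proofs use this normalization.

### 3.1 Regret Definition

The regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(\ell(c_t,\nu_t)-\ell^*\big).$$
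Like Merlis et al., we restrict the learner to linear predictions. Our lower bounds concern this class, with no restriction on $\|\nu_t\|$. We call an instance *standard* if it satisfies the assumptions with $S=1$, $R=2$ and $\lambda\le1$. We call it *Gaussian* if $D_x$ and all $D_n(c)$ are centered Gaussians.

## 4 Online Linear Regression with Known Noise Covariances

Estimating the loss uniformly over all predictors costs a factor of $d$ in the sample size. We avoid this by separating two tasks. Improving a predictor to accuracy $\epsilon$ needs only a gradient and a rough Hessian, which take about $d/\epsilon$ samples. Evaluating the resulting predictor takes about $1/\epsilon^2$ samples.

We use the payments $k/K$, $k\in[K]$, where $K\le T$. Write
$$\ell_k(\nu)=\ell(k/K,\nu),\qquad \Sigma_k=\Sigma(k/K),\qquad g_k(\nu)=\Sigma_k\nu-\Sigma_x\theta^*,$$
so that $2g_k$ is the gradient of $\ell_k$. Let $(k^*,\nu^*)$ minimize $\ell_k(\nu)$ over $[K]\times\mathbb B$, with value $\ell^\circ$. Rounding a payment up cannot increase the squared error, so $\ell^\circ\le\ell^*+\lambda/K$.

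> **Algorithm 1: Newton steps with elimination**
>
> Start with the active set $\mathcal K=[K]$, predictors $w_k=0$, and $\epsilon=1$. Repeat the following phase, with $\mu=\epsilon/30$.
>
> 1. For each $k\in\mathcal K$, obtain a gradient estimate $\hat g_k$ and a matrix $H_k\succ0$.
> 2. Let $w_k^+$ minimize $2\hat g_k^\top(\nu-w_k)+\|\nu-w_k\|_{H_k}^2$ over $\nu\in\mathbb B$.
> 3. From at least $\mu^{-2}$ new rounds, obtain estimates $\hat\ell_k$ of $\ell_k(w_k^+)$.
> 4. Keep the indices with $\hat\ell_k\le\min_{j\in\mathcal K}\hat\ell_j+\epsilon$. Set $w_k\leftarrow w_k^+$ and $\epsilon\leftarrow0.9\epsilon$.

All data are collected in batches. A *batch of size $n$ at $k\in\mathcal K$* consists of $n$ new rounds played with $(k/K,w_k)$. Writing $\hat{\mathbb E}$ for the batch average, it provides
$$\hat A=\mu\,\mathrm{Id}+\hat{\mathbb E}[\hat x\hat x^\top],\qquad \hat g(\nu)=\hat{\mathbb E}[\hat x(\hat x^\top\nu-y)],\qquad \hat f(\nu)=\hat{\mathbb E}[(\hat x^\top\nu-y)^2].$$
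Batch sizes involve $\iota=C_0\ln^2T$ and $n_0=\lceil C_0\mu^{-2}\ln T\rceil$, where $C_0$ is the absolute constant of Lemma 1 in Appendix D.

Put $A_k=\Sigma_k+\mu\,\mathrm{Id}$ and $\|u\|_k=\|u\|_{A_k}$. A phase is *accurate* if, for every active $k$ and every $u\in\mathbb R^d$,
$$2A_k\preceq H_k\preceq4A_k,\qquad |u^\top(\hat g_k-g_k(w_k))|\le\sqrt\mu\,\|u\|_k,\tag{1}$$
and also $|\hat\ell_k-\ell_k(w_k^+)|\le\mu$.

**Proposition 1.** *The following invariant holds initially and is preserved by every accurate phase:*
$$k^*\in\mathcal K,\qquad \ell_{k^*}(w_{k^*})\le\ell^\circ+\epsilon,\qquad \ell_k(w_k)\le\ell^\circ+3\epsilon\quad(k\in\mathcal K).\tag{2}$$
*Suppose that each phase starting from (2) with $\epsilon\ge1/T$ is accurate and lasts at most $N(\epsilon)$ rounds, with conditional probability $1-O(T^{-2}\ln T)$. Then, for every $\bar\epsilon\ge1/T$,*
$$\mathrm{Reg}(T)\le3\sum_{\epsilon\ge\bar\epsilon}\epsilon N(\epsilon)+3\bar\epsilon T+\frac{\lambda T}{K}+O(1),\tag{3}$$
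*where the sum is over $\epsilon\in\{1,0.9,0.9^2,\dots\}$.*

With known covariances, each phase plays two batches at $a=\max\mathcal K$. The matrices $\Delta_k=\Sigma_k-\Sigma_a\succeq0$ are known. The first batch has size $\lceil9\iota d/\mu\rceil$ and gives
$$H_k=3(\hat A+\Delta_k),\qquad \hat g_k=\hat g(w_k)+\Delta_kw_k.$$
The second has size $n_0$ and gives $\hat\ell_k=\hat f(w_k^+)+\|w_k^+\|_{\Delta_k}^2+\lambda k/K$.

**Theorem 1.** *With known noise covariances and $K=T$, this algorithm satisfies*
$$\mathrm{Reg}(T)=O\Big(\sigma^2\big(\sqrt{T\ln T}+d\ln^3T\big)\Big).$$

*Proof sketch.* The errors at $a$ are small relative to $A_a$, and hence relative to every active $A_k\succeq A_a$. One batch therefore gives (1) for all active payments. A phase lasts $\tilde O(d/\epsilon+1/\epsilon^2)$ rounds, and (3) applies. See Appendix B.

**Statistical efficiency.** Both terms are necessary.

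**Theorem 2.** *For $d\le T$, every learner has regret $\Omega(\sqrt T+d)$ on some standard Gaussian instance with known noise covariances.*

**Remark 1.** Merlis et al. suggest in a remark that their lower bound extends to $\Omega(\sqrt{dT})$ by activating one random coordinate per round. Theorem 1 rules out such a bound when $R$ and $S$ are fixed. The coordinates do not form separate games, because the payment is chosen before the active coordinate is drawn. Their formal theorems are unaffected.

## 5 Extension to Unknown Noise Covariances

We can no longer add the correction $\Delta_kw_k$ to a gradient measured at a higher payment $a$. However, this correction is often negligible. Since $w_k$ is nearly optimal, it cannot perform much better at $a$, which bounds $\|w_k\|_{\Delta_k}$. By Cauchy–Schwarz, $u^\top\Delta_kw_k$ is then very small in every direction $u$ along which the covariance barely changes. We share gradients in these directions and recurse on the rest.

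Let $D=1+\lceil\log_2K\rceil$. Fix $0<\eta\le\eta_0:=(90D)^{-2}$, and put $\omega=\mu/(90D\eta)$.

> **Algorithm 2: Split$(I,V)$**, first called with $I=\mathcal K$ and $V=\mathbb R^d$
>
> 1. Let $r=\dim V$, $i=\min I$ and $j=\max I$. Play batches of size $\lceil\iota r/(\mu\eta^2)\rceil$ at $i$ and $j$, obtaining $\hat A_i$ and $\hat A_j$. If $i=j$, use the same batch for both.
> 2. Choose a basis of $V$ that is orthonormal for $\hat A_j$ and orthogonal for $\hat A_i$. Let $U_I$ be spanned by the basis vectors $e$ with $\|e\|_{\hat A_i}^2\le1+4\eta$, and $W_I$ by the others.
> 3. Partition $I$ into cells according to the value of $\lfloor\lambda k/(K\omega)\rfloor$. Play a batch of size $\lceil5D\iota r/\mu\rceil$ at the largest index of each cell. For each $k$ in that cell, record $\hat g_{I,k}=\hat g(w_k)$.
> 4. If $|I|>1$, call Split on the lower and upper halves of $I$, each with the subspace $W_I$.

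When $V=\{0\}$, no rounds are played and $U_I=W_I=\{0\}$.

Each active $k$ lies on a path $I_1\supset\dots\supset I_h=\{k\}$ with $h\le D$. At a leaf $W_I=\{0\}$, so $\mathbb R^d=U_{I_1}\oplus\dots\oplus U_{I_h}$. Writing $u=\sum_su_s$ in this decomposition, define $\hat g_k$ and $H_k$ by
$$u^\top\hat g_k=\sum_su_s^\top\hat g_{I_s,k},\qquad \|u\|_{H_k}^2=3\sum_s\|u_s\|^2_{\hat A^{(s)}},\tag{4}$$
where $\hat A^{(s)}$ is the matrix $\hat A_j$ computed at node $I_s$.

**Proposition 2.** *Suppose that (2) holds and $\epsilon\ge1/T$. With probability $1-O(T^{-2}\ln T)$, the estimates (4) satisfy (1), and Algorithm 2 lasts*
$$\tilde O\Big(\frac{d}{\eta^3\epsilon}+\frac{d\lambda\eta}{\epsilon^2}\Big)$$
*rounds. On Gaussian instances, batches of size $\lceil\iota r/\eta^2\rceil$ suffice in step 1, and the length becomes $\tilde O\big(d/\eta^3+d/(\eta\epsilon)+d\lambda\eta/\epsilon^2\big)$.*

This length depends only logarithmically on the number of payments. We use Algorithm 2 for step 1 of Algorithm 1. For step 3, we play a batch of size $n_0$ at each active $k$ and set $\hat\ell_k=\hat f(w_k^+)+\lambda k/K$.

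**Theorem 3.** *With unknown noise covariances, take $K=\lceil\bar\lambda^{2/3}T^{1/3}\rceil$ and $\eta=\min\{\eta_0,(\epsilon/\bar\lambda)^{1/4}\}$. Then*
$$\mathrm{Reg}(T)=\tilde O\Big(\sigma^2\big(\bar\lambda^{1/3}T^{2/3}+d^{4/7}(\bar\lambda T)^{3/7}+\sqrt T+d\big)\Big).$$

*Proof sketch.* Each dimension passed down the recursion uses up about $\eta$ of the total decrease of $\ln\det A_k$, which is $\tilde O(d)$. The subspaces at any one depth therefore have total dimension $\tilde O(d/\eta)$. This gives Proposition 2. Our choice of $\eta$ balances its two terms at $d\lambda^{3/4}\epsilon^{-7/4}$, and (3) finishes the proof. See Appendix C.

For Gaussian data, covariances are cheaper to estimate. We can also stop improving the predictors early and compare payments by their least-squares residuals.

**Theorem 4.** *There is a learner whose regret on Gaussian instances with unknown noise covariances is*
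$$\tilde O\Big(\sigma^2\big(T^{2/3}+d^{1/3}T^{1/2}+d^{3/4}T^{1/4}\big)\Big).$$

This learner ends with ordinary least squares, so its predictors may have norm larger than $S$. Those of Theorems 1 and 3 never do.

We next show that the dimension starts to matter exactly where these bounds indicate.

**Theorem 5.** *Let $d\le T$ and let the noise covariances be unknown. Every learner has regret $\Omega(T^{2/3}+d^{1/3}T^{1/2}+d)$ on some standard Gaussian instance, and regret*
$$\Omega\big(d^{4/19}T^{11/19}\big)=\Omega\Big(T^{2/3}\big(d/T^{5/12}\big)^{4/19}\Big)$$
*on some standard instance.*

*Proof sketch.* We arrange equally good payments in blocks and give each block its own hidden optimal predictor. Since any payment could be slightly better than the rest, the learner must visit every block many times, and it pays for learning each predictor. Monotonicity forces each hidden direction to leave a trace in the covariances of later blocks. We make this trace hard to detect by letting the relevant noise occur rarely, and we periodically erase it by shrinking all other directions. See Appendix C.1.

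**Corollary 1.** *Let $d=\lceil T^\alpha\rceil$ for a fixed $\alpha\in[0,1]$. Over standard instances with unknown covariances, the minimax regret is $\tilde\Theta(T^{2/3})$ if and only if $\alpha\le5/12$. Over standard Gaussian instances, this holds if and only if $\alpha\le1/2$, and the minimax regret is $\tilde\Theta(d^{1/3}T^{1/2})$ for $1/2\le\alpha\le3/5$.*

The corollary follows by comparing exponents in Theorems 3–5.

## 6 Summary and Future Work

Up to logarithms, we determined the minimax regret in $d$ and $T$ for known noise covariances. For unknown covariances, we found the exact exponent at which the dimension begins to affect the regret, and showed that it differs between Gaussian and subgaussian data.

Our bounds for unknown covariances do not match when $T^{5/12}\ll d\ll T$, or when $T^{3/5}\ll d\ll T$ in the Gaussian case. Better ways to estimate the value of a payment without learning its predictor might narrow these gaps. We have not optimized the logarithmic factors, and our lower bounds fix the scale parameters. It also remains open whether nonlinear predictions can move the threshold $5/12$.

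## Appendix A: Properties of the Problem

**Proof of Claim 1.** The assumptions give $\Sigma_x\preceq(R^2+S^2)\mathrm{Id}$ and $\Sigma_n(c)\preceq R^2\mathrm{Id}$. For $\|\nu\|\le S$, the mean squared error is therefore
$$\|\nu-\theta^*\|_{\Sigma_x}^2+\|\nu\|_{\Sigma_n(c)}^2\le\sigma^2.$$
Divide predictors by $S$, outputs by $\sigma$, and features by $\sigma/S$. This gives the stated moment and subgaussian bounds, with payment weight $\lambda/\sigma^2$.

If this weight exceeds $1$, every payment above $\sigma^2/\lambda$ is worse than $(c,\nu)=(0,0)$. Discard these payments and stretch the remaining interval to $[0,1]$. The weight becomes $1$. ∎

## Appendix B: Proofs for Known Noise Covariances

**Proof of Proposition 1.** Initially (2) holds because squared errors and payment terms lie in $[0,1]$. Consider an accurate phase starting from (2). For $k=k^*$, define
$$\psi(u)=\ell_k(w_k+u)-\ell_k(w_k)=2g_k(w_k)^\top u+\|u\|_{\Sigma_k}^2,\qquad m(u)=2\hat g_k^\top u+\|u\|_{H_k}^2.$$
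By (1), $2|u^\top(\hat g_k-g_k(w_k))|\le\mu+\|u\|_k^2$. Hence
$$\psi(u)-\mu\le m(u)\le2g_k(w_k)^\top u+5\|u\|_k^2+\mu.$$
Let $u^*=\nu^*-w_k$. Then $\|u^*\|\le2$ and $w_k+u^*/5\in\mathbb B$, so
$$\psi(w_k^+-w_k)\le m(u^*/5)+\mu\le\tfrac15\psi(u^*)+3\mu.$$
Since $\psi(u^*)=\ell^\circ-\ell_k(w_k)$, we get $\ell_{k^*}(w_{k^*}^+)\le\ell^\circ+0.8\epsilon+3\mu=\ell^\circ+0.9\epsilon$.

It follows that $\hat\ell_{k^*}\le\ell^\circ+0.9\epsilon+\mu$, while every $\hat\ell_j\ge\ell^\circ-\mu$. Thus $k^*$ survives. Every survivor $j$ satisfies
$$\ell_j(w_j^+)\le\hat\ell_{k^*}+\epsilon+\mu\le\ell^\circ+1.9\epsilon+2\mu\le\ell^\circ+3(0.9\epsilon).$$
This proves (2) for the next phase.

No phase with $\epsilon<1/T$ starts within the horizon, since its predecessor takes at least $\mu^{-2}>T$ rounds. There are thus $O(\ln T)$ phases, each with $\mu\ge1/(30T)$. For the analysis, let the last one run to completion. With probability $1-O(T^{-2}\ln^2T)$, all phases are accurate and obey their length bounds. The complementary event contributes $O(1)$, as losses are at most $2$.

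On the good event, each round costs at most $3\epsilon$ relative to $\ell^\circ$. Summing separately over phases with $\epsilon\ge\bar\epsilon$ and $\epsilon<\bar\epsilon$, and using $\ell^\circ\le\ell^*+\lambda/K$, gives (3). ∎

**Proof of Theorem 1.** Apply Lemma 1(a,b) to the first batch with $V=\mathbb R^d$ and $\eta=1/3$, taking a union bound over the active predictors. We have
$$(\hat A+\Delta_k)-A_k=\hat A-A_a,\qquad \hat g_k-g_k(w_k)=\hat g(w_k)-g_a(w_k).$$
Since $A_a\preceq A_k$, both parts of (1) follow.

The vectors $w_k^+$ are fixed before the second batch, and the correction $\|w_k^+\|_{\Delta_k}^2$ is exact. Lemma 1(c) therefore gives $|\hat\ell_k-\ell_k(w_k^+)|\le\mu$. The total failure probability is at most $(2K+1)T^{-3}$, and
$$N(\epsilon)=O\big(d\epsilon^{-1}\ln^2T+\epsilon^{-2}\ln T\big).$$
Now use (3) with $\bar\epsilon=\sqrt{\ln T/T}$. ∎

### B.1 Lower Bounds for Known Noise Covariance

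Merlis et al. (2025) prove that every learner has regret at least $\sqrt T/240$ on some one-dimensional instance with a known profile, and at least $T^{2/3}/256$ on one with an unknown profile. Their instances are standard and Gaussian.

Both bounds extend to dimension $d$ by appending independent, noise-free $\mathcal N(0,1)$ coordinates on which $\theta^*$ vanishes. A one-dimensional learner can simulate these coordinates, and dropping their prediction weights does not increase the loss.

**Proof of Theorem 2.** It remains to prove $\Omega(d)$. Take $x_t\sim\mathcal N(0,\mathrm{Id})$, no noise, and $\theta^*$ uniform on the unit sphere. Then $\ell^*=0$ and $\ell(c_t,\nu_t)\ge\|\nu_t-\theta^*\|^2$.

Let $\theta^\perp$ be the component of $\theta^*$ orthogonal to $x_1,\dots,x_{t-1}$. Given the past, its law is symmetric about zero. For $t\le d$, this gives
$$\mathbb E\|\nu_t-\theta^*\|^2\ge\mathbb E\|\theta^\perp\|^2=1-(t-1)/d.$$
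The regret averaged over $\theta^*$ is therefore at least $d/2$. ∎

## Appendix C: Proofs for Unknown Noise Covariances

**Proof of Proposition 2.** At each node, apply Lemma 1(a) with accuracy $\eta$ to the batches of step 1. Apply Lemma 1(b) with accuracy $(5D)^{-1/2}$ to each estimate $\hat g_{I,k}$. In both cases the subspace is the node's $V$, which is fixed before the batch. There are $O(KD)$ applications, so all succeed with probability $1-O(T^{-2}\ln T)$. We work on this event.

*Step 1: the two subspaces.* Fix a node $I$ with endpoints $i\le j$. For $k\in I$ we have $A_j\preceq A_k\preceq A_i$. Since $\eta\le1/5$, the definitions of $U_I$ and $W_I$ give
$$\|u\|_i^2\le\frac{(1+4\eta)(1+\eta)}{1-\eta}\|u\|_j^2\le(1+9\eta)\|u\|_j^2\qquad(u\in U_I),\tag{5}$$
$$\|v\|_i^2\ge\frac{(1+4\eta)(1-\eta)}{1+\eta}\|v\|_j^2\ge(1+\eta)\|v\|_j^2\qquad(v\in W_I).\tag{6}$$
For such $u$ and $v$ we also have $u^\top\hat A_jv=0$. By (5), Cauchy–Schwarz for $A_k-A_j\succeq0$, and the accuracy of $\hat A_j$ on $V$,
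$$|u^\top A_kv|\le|u^\top(A_k-A_j)v|+|u^\top(A_j-\hat A_j)v|\le(3\sqrt\eta+\eta)\|u\|_k\|v\|_k.\tag{7}$$

*Step 2: the Hessian.* Fix $k$ and decompose $u=\sum_su_s$ along its path. If $s<s'$, then $u_{s'}\in W_{I_s}$, so (7) bounds every cross term. Since $4\sqrt\eta D\le0.1$,
$$0.9\sum_s\|u_s\|_k^2\le\|u\|_k^2\le1.1\sum_s\|u_s\|_k^2.\tag{8}$$
By (5) and the accuracy of $\hat A^{(s)}$,
$$\frac{1-\eta}{1+9\eta}\|u_s\|_k^2\le\|u_s\|^2_{\hat A^{(s)}}\le(1+\eta)\|u_s\|_k^2.$$
Both factors lie in $[0.99,1.01]$. Together with (4) and (8), this gives $2A_k\preceq H_k\preceq4A_k$.

*Step 3: the gradient.* Let $a$ be the largest index in the cell of $k$ at node $I_s$, and put $\Delta=\Sigma_k-\Sigma_a\succeq0$. By (2) and $\ell_a(w_k)\ge\ell^\circ$,
$$\|w_k\|_\Delta^2=\ell_k(w_k)-\ell_a(w_k)+\lambda(a-k)/K\le3\epsilon+\omega=90\mu+\omega.$$
By (5), $\|u_s\|_\Delta^2\le9\eta\|u_s\|_k^2$. Since $g_k(w_k)-g_a(w_k)=\Delta w_k$,
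$$|u_s^\top(g_k(w_k)-g_a(w_k))|^2\le9\eta(90\mu+\omega)\|u_s\|_k^2\le\frac{\mu}{5D}\|u_s\|_k^2.$$
The squared sampling error $|u_s^\top(\hat g_{I_s,k}-g_a(w_k))|^2$ obeys the same final bound, by Lemma 1(b) and $A_a\preceq A_k$. Summing over the path and using (8),
$$|u^\top(\hat g_k-g_k(w_k))|\le2\sqrt{\frac{\mu}{5D}}\sum_s\|u_s\|_k\le2\sqrt{\frac{\mu}{4.5}}\,\|u\|_k\le\sqrt\mu\,\|u\|_k.$$
This completes (1).

*Step 4: the number of rounds.* All eigenvalues of $A_j^{-1/2}A_iA_j^{-1/2}$ are at least $1$. By (6) and the Courant–Fischer theorem, at least $\dim W_I$ of them are at least $1+\eta$. Hence
$$\dim W_I\cdot\ln(1+\eta)\le\ln\det A_i-\ln\det A_j.$$
Nodes at the same depth occupy disjoint intervals of indices, and $\mu\,\mathrm{Id}\preceq A_k\preceq(1+\mu)\mathrm{Id}$. By monotonicity, their right-hand sides sum to at most $d\ln(1+1/\mu)$. Each $W_I$ is passed to two children. If $r_I$ is the dimension received by node $I$, then at every depth
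$$\sum_Ir_I=O(d\eta^{-1}\ln T).$$
The covariance batches thus take $\tilde O(d/(\eta^3\mu))$ rounds in total, or $\tilde O(d/\eta^3)$ in the Gaussian case.

Suppose node $I$ has $1+p_I$ cells. Each cell boundary splits at most one node at a given depth, so $\sum_Ip_I\le\lambda/\omega$ at that depth. Therefore
$$\sum_Ir_I(1+p_I)\le\sum_Ir_I+d\lambda/\omega=\tilde O(d/\eta+d\lambda\eta/\mu).$$
Multiplying by $\tilde O(1/\mu)$ and summing over the $D$ depths bounds the gradient batches by $\tilde O(d/(\eta\mu)+d\lambda\eta/\mu^2)$. Both length bounds follow. ∎

**Proof of Theorem 3.** By Proposition 2 and Lemma 1(c), Proposition 1 applies with
$$N(\epsilon)=\tilde O\big(d\epsilon^{-1}+d\lambda^{3/4}\epsilon^{-7/4}+K\epsilon^{-2}\big).$$
The regret is therefore
$$\tilde O\big(d+d(\lambda/\bar\epsilon)^{3/4}+K/\bar\epsilon+\bar\epsilon T+\lambda T/K\big).$$
Take $\bar\epsilon=\sqrt{K/T}+(d/T)^{4/7}\lambda^{3/7}$ and substitute $K$. ∎

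**Proof of Theorem 4.** Assume $d\le T$, since otherwise always playing $(0,0)$ suffices. Put
$$K=\big\lceil\min\{T^{1/3},\,T^{1/2}d^{-1/3},\,(T/d)^{3/4}\}\big\rceil,\quad M=Kd+K^3,\quad \bar\epsilon=\max\{1/K,(d/M)^{2/3}\}.$$
Let $\rho_k\le1$ be the smallest mean squared error at payment $k/K$ over all of $\mathbb R^d$. By joint Gaussianity, $y$ is a linear function of $\hat x$ plus independent $\mathcal N(0,\rho_k)$ noise. We use two classical facts about ordinary least squares on $n\ge d+2$ such samples. Its residual sum of squares has law $\rho_k\chi^2_{n-d}$, and its expected prediction error is $\rho_k(1+d/(n-d-1))$.

The learner has three stages.

1. Run the algorithm of Section 5 with the Gaussian batch sizes and $\eta=\min\{\eta_0,\sqrt\epsilon\}$, until $\epsilon<\bar\epsilon$. Here $N(\epsilon)=\tilde O(d\epsilon^{-3/2}+K\epsilon^{-2})$. As in Proposition 1, with probability $1-O(1/T)$ this costs $\tilde O(d/\sqrt{\bar\epsilon}+K/\bar\epsilon)$ relative to $\ell^\circ$, and (2) holds at the end.

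2. Play a batch of size $n=d+\lceil CK^2\ln T\rceil$ at each active $k$, for a large absolute constant $C$. By (2), this costs $\tilde O(M\bar\epsilon)$. Let $\hat\rho_k$ be the least-squares residual sum of squares divided by $n-d$. By Bernstein's inequality, all $|\hat\rho_k-\rho_k|\le1/K$ with probability at least $1-1/T$. Choose $k$ minimizing $\hat\rho_k+\lambda k/K$. Since $k^*$ is active, $\rho_k+\lambda k/K\le\ell^\circ+2/K$.

3. Pay $k/K$ in all remaining rounds. Predict $0$ for $2d+1$ rounds, and then use least squares on the samples of this stage. The expected cost relative to $\rho_k+\lambda k/K$ is $O(d\ln T)$.

Expected losses per round are $O(1)$ even if an earlier stage fails, so failures contribute $O(1)$. Including discretization, the regret is
$$\tilde O\big(d^{2/3}M^{1/3}+K^2+T/K\big)=\tilde O\big(dK^{1/3}+d^{2/3}K+K^2+T/K\big).$$
By the choice of $K$, this is $\tilde O(T/K)$, which is the stated bound. ∎

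### C.1 Lower Bounds for Unknown Noise Covariance

The notation in this subsection is independent of the algorithms.

**Proposition 3.** *Let $J,G,L$ be positive integers, $B=JG$ and $K=BL$. Assume $d\ge35$, $G\le d/2$ and $K^2\le T$. Assume also that either (i) $G=1$, or (ii) $6T\le dBJ^4$. Then every learner has regret*
$$\Omega\big(\min\{T/K,\ K^3/(BJ),\ Bd\}\big)$$
*on some standard instance. In case (i), the instance is Gaussian.*

**Proof.** *Construction.* Put
$$\lambda=\tfrac12,\qquad \epsilon=\frac1{4K},\qquad \eta=\frac1{4J},\qquad \delta=\frac1{72BJ}.$$
Let $(p,\phi)=(1,\sqrt\delta)$ in case (i), and $(p,\phi)=(4\delta,1/2)$ in case (ii). In both cases $p\phi^2=\delta$ and $\phi\le1/2$. Write vectors as $u=(u_0,u_1)\in\mathbb R\times\mathbb R^{d-1}$. Take $\theta^*=(1,0)$ and $x=(y,0)$ with $y\sim\mathcal N(0,1)$.

There are $B$ blocks of $L$ payment levels,
$$c_{b,i}=\frac{b-1}{2B}+(i-1)\epsilon\qquad(b\in[B],\ i\in[L]).$$
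Any other payment receives the noise of the nearest level below it. We may therefore assume that only these levels are played.

Divide the blocks into $J$ consecutive groups of size $G$, indexed by $j=0,\dots,J-1$. Independently for each group, draw a uniformly random orthonormal family $(v_b)$ in $\mathbb R^{d-1}$, with one vector per block. For $b$ in group $j$, set
$$Q_b=(1-2\eta j)\mathrm{Id}-2\eta\sum_{b'<b,\ b'\text{ in group }j}v_{b'}v_{b'}^\top-\eta v_bv_b^\top.$$
Orthonormality gives $\frac12\mathrm{Id}\preceq Q_b\preceq\mathrm{Id}$ and, including across group boundaries,
$$Q_b-Q_{b+1}\succeq\eta(v_bv_b^\top+v_{b+1}v_{b+1}^\top).\tag{9}$$

Let $\tau(c)=(1-c)/(1+c)$, the profile used by Merlis et al. On $[0,1/2]$, we have $\tau\in[1/3,1]$ and $-\tau'\in[8/9,2]$. The *flat* instance uses $\tau_{b,i}=\tau(c_{b,i})$. For each level $k=(b,i)$, the *$k$-perturbed* instance replaces this one value by $\tau(c_{b,i}+\epsilon)$. The noise at level $(b,i)$ is
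$$n=\big(\phi v_b^\top z+\sqrt{\tau_{b,i}}\,\gamma_0,\ z\big),\qquad z=\xi Q_b^{1/2}\gamma_1,$$
where $\gamma\sim\mathcal N(0,\mathrm{Id})$ and $\xi\sim\mathrm{Bernoulli}(p)$ are independent.

*The instances are standard.* Given $\xi$, the variable $u^\top n$ is a centered Gaussian of variance at most $4\|u\|^2$. Moreover,
$$\mathbb E(u^\top n)^2=\tau_{b,i}u_0^2+p\|u_1+\phi u_0v_b\|_{Q_b}^2.$$
This form is positive definite and is nonincreasing within a block. Since $v_b$ is an eigenvector of $Q_b$ with eigenvalue at most $1$,
$$\big|\|u_1+\phi u_0v_b\|_{Q_b}^2-\|u_1\|_{Q_b}^2\big|\le\eta(v_b^\top u_1)^2+2\phi^2u_0^2/\eta.$$
By (9), the decrease of the form from $(b,L)$ to $(b+1,1)$ is at least $(\tau_{b,L}-\tau_{b+1,1}-4\delta/\eta)u_0^2$. This is nonnegative, because even after a perturbation
$$\tau_{b,L}-\tau_{b+1,1}\ge\frac89\cdot\frac1{4B}=\frac{4\delta}{\eta}.$$

*The losses.* With $a=1/(1+\tau_{b,i})\in[1/2,3/4]$,
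$$\ell(c_{b,i},\nu)=1-a+\frac{c_{b,i}}2+\frac{(\nu_0-a)^2}{a}+p\|\nu_1+\phi\nu_0v_b\|_{Q_b}^2.$$
The minimizer $a(1,-\phi v_b)$ lies in $\mathbb B$. Its loss is $1/2$ at an unperturbed level and $1/2-\epsilon/2$ at a perturbed one.

Let $\hat v=\nu_1/\|\nu_1\|$, with $\hat v=0$ if $\nu_1=0$, and put $q=1-(\hat v^\top v_b)^2$. In the flat instance,
$$\ell(c_{b,i},\nu)-\ell^*\ge(\nu_0-a)^2+\frac{\delta q}{2}\nu_0^2\ge\frac{\delta q}{2}\cdot\frac{a^2}{2}\ge\frac{\delta q}{16}.\tag{10}$$

Let $P_0$ and $P_k$ be the laws of the interaction in the flat and $k$-perturbed instances, including the draw of the vectors $v_b$. We may assume that the regret is at most $T/(128K)$ on every instance above, since otherwise we are done.

*Every block must be explored.* Let $E_k$ be the event that level $k$ is played at least $K^2/18$ times. Outside $E_k$, the cumulative excess loss in the $k$-perturbed instance is at least $(T/2)(\epsilon/2)=T/(16K)$. Hence $P_k(E_k)\ge7/8$.

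Only observations at level $k$ distinguish $P_0$ from $P_k$. There, the conditional variances of the first noise coordinate have a ratio $\kappa\in[1,1+6\epsilon]$. Each observation thus contributes divergence $\frac12(\kappa-1-\ln\kappa)\le9\epsilon^2$. The event $E_k$ is determined after fewer than $K^2/18$ such observations. By the chain rule, the histories stopped at that point have KL divergence at most $1/32$. Pinsker's inequality gives $P_0(E_k)\ge3/4$.

Apply Markov's inequality to the number of levels in a block for which $E_k$ fails. For every $b$, we obtain
$$P_0(\text{block }b\text{ is played at least }LK^2/36\text{ times})\ge\tfrac12.\tag{11}$$

*Early visits are costly.* At least half of the groups are played at most $2T/J$ times in expectation under $P_0$. Fix a block $b$ in such a group and a positive integer
$$s\le s_0:=\big\lceil\min\{LK^2/36,\ BJd/60\}\big\rceil.$$
Stop the interaction once the learner has chosen its payment and predictor for the $s$-th visit to block $b$, or at the horizon if there is no such visit. Let $\hat v$ be the direction of that predictor, and let $\hat v=0$ if the visit does not occur.

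Let $P$ be the joint law under $P_0$ of all hidden vectors and the stopped history. Define $P'$ with the same prior, but generate the observations with $v_b$ replaced by $0$ in every formula. Conditional on the hidden vectors, the observation laws differ only within the group of $b$, in two ways.

- When $\xi=1$, the covariance of $z$ differs in at most one eigenvalue, with ratio $\kappa\ge1/2$ and $0\le1-\kappa\le4\eta$. Since $\kappa-1-\ln\kappa\le(1-\kappa)^2$ in this range, the divergence per round is at most $8p\eta^2=p/(2J^2)$.
- In block $b$ itself, the conditional mean of the first noise coordinate differs by $\phi v_b^\top z$. This adds $\phi^2\mathbb E(v_b^\top z)^2/(2\tau_{b,i})\le3\delta/2$ per round.

In case (i), the group is the single block $b$, and $p/(2J^2)=36\delta$. In case (ii), the first contribution totals at most $(2\delta/J^2)(2T/J)=T/(18BJ^4)\le d/108$. In both cases the chain rule gives
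$$\mathrm{KL}(P\|P')\le38\delta(s-1)+d/108\le d/50.$$

Under $P'$, given the history and the other hidden vectors, $v_b$ is uniform on the unit sphere of a subspace of dimension $m=d-G\ge d/2$. The even moments of $\sqrt m\,\hat v^\top v_b$ are then at most those of a standard Gaussian, so
$$\mathbb E_{P'}\exp\big(m(\hat v^\top v_b)^2/4\big)\le\sqrt2.$$
The Donsker–Varadhan inequality $\mathbb E_PF\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^F$ yields
$$\mathbb E_P(\hat v^\top v_b)^2\le\frac8d\Big(\frac d{50}+\frac{\ln2}2\Big)\le\frac14.$$

By (11), the $s$-th visit occurs with probability at least $1/2$. By (10), it contributes at least $\frac{\delta}{16}(\frac12-\frac14)=\delta/64$ to the regret under $P_0$. Summing over $s\le s_0$ and at least $B/2$ blocks gives
$$\frac{B\delta s_0}{128}=\Omega\big(\min\{K^3/(BJ),\ Bd\}\big).$$
Some fixed choice of the hidden vectors has at least this regret. ∎

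**Proof of Theorem 5.** The terms $T^{2/3}$ and $d$ follow from Appendix B.1. In particular, we may assume that $T$ exceeds any fixed constant.

The term $d^{1/3}T^{1/2}$ is dominated by these two unless $T^{1/2}\le d\le T^{3/4}$. In that range, apply Proposition 3(i) with
$$G=1,\qquad J=\lfloor T^{1/2}d^{-2/3}\rfloor,\qquad L=\lfloor d^{1/3}\rfloor.$$
Then $K^2\le T$, and all three terms in the minimum are of order $d^{1/3}T^{1/2}$.

The term $d^{4/19}T^{11/19}$ is dominated by those already established unless $T^{5/12}\le d\le T^{9/14}$. In that range, take
$$J=\big\lceil2(T^2/d)^{1/19}\big\rceil,\qquad G=\big\lfloor(T^9/d^{14})^{1/19}\big\rfloor,\qquad L=\big\lfloor(d^{11}/T^3)^{1/19}\big\rfloor.$$
These are positive integers with $G\le d^{2/5}\le d/2$ and $dBJ^4=dGJ^5\ge16T$. Moreover,
$$B=\Theta(T^{11/19}d^{-15/19}),\qquad K=\Theta(T^{8/19}d^{-4/19}),$$
so $K^2\le T$ for large $T$. Proposition 3(ii) applies, and all three terms in its minimum are of order $d^{4/19}T^{11/19}$. ∎

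## Appendix D: Useful Concentration Results

We use Bernstein's inequality in the following form (Boucheron, Lugosi and Massart 2013, Theorem 2.10). Suppose that $\mathbb E|X|^q\le\frac12q!\,v\,b^{q-2}$ for all integers $q\ge2$. Then, with probability at least $1-2e^{-s}$, the average of $n$ independent copies of $X$ is within $\sqrt{2vs/n}+bs/n$ of $\mathbb EX$.

**Lemma 1.** *There is an absolute constant $C_0\ge2$ with the following property. Let $1/(30T)\le\mu\le1$ and $0<\eta\le1$. Fix $\nu\in\mathbb B$ and a subspace $V$ of dimension $r\ge1$ before a batch of size $n$ at $k$. Each statement below holds with probability at least $1-T^{-3}$.*

*(a) If $n\ge\iota r/(\mu\eta^2)$, then $|u^\top(\hat A-A_k)u|\le\eta\|u\|_k^2$ for all $u\in V$. For Gaussian instances, $n\ge\iota r/\eta^2$ suffices.*

*(b) If $n\ge\iota r/(\mu\eta^2)$, then $|u^\top(\hat g(\nu)-g_k(\nu))|\le\eta\sqrt\mu\,\|u\|_k$ for all $u\in V$.*

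*(c) If $n\ge n_0$, then $|\hat f(\nu)+\lambda k/K-\ell_k(\nu)|\le\mu$.*

**Proof.** Fix $u\in V$ with $\|u\|_k=1$, and let $Z=u^\top\hat x$. Then $\mathbb EZ^2\le1$. Since $\|u\|\le\mu^{-1/2}$, the subgaussian norm of $Z$ is $O(\mu^{-1/2})$. Let $Z'$ be either $\sqrt\mu Z$ or $\hat x^\top\nu-y$, both of which have subgaussian norm $O(1)$. The product $X=ZZ'$ satisfies $\mathbb Ee^{|X|/a}\le2$ for some $a=O(\mu^{-1/2})=O(\sqrt T)$.

Let $\Lambda$ be a sufficiently large constant multiple of $\ln T$. Splitting on the event $Z'^2\le\Lambda$ gives
$$\mathbb EX^2\le\Lambda+(\mathbb EX^4)^{1/2}\,\mathbb P(Z'^2>\Lambda)^{1/2}=O(\ln T).$$
Next, split on $|X|\le a\Lambda$, and use $\mathbb EX^{2q}\le2(2q)!\,a^{2q}$ and $\mathbb P(|X|>a\Lambda)\le2e^{-\Lambda}$. For $q\ge2$,
$$\mathbb E|X|^q\le(a\Lambda)^{q-2}\,\mathbb EX^2+2\,q!\,(2a)^qe^{-\Lambda/2}.$$
Since $a^2e^{-\Lambda/2}=O(1)$, Bernstein's condition holds with $v=O(\ln T)$ and $b=O(\mu^{-1/2}\ln T)$.

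Take a $1/4$-net of the unit sphere of $(V,\|\cdot\|_k)$ with at most $9^r$ points, and set $s=\ln(2\cdot9^rT^3)=O(r\ln T)$. For large $C_0$ and $n\ge\iota r/(\mu\eta^2)$, with probability at least $1-T^{-3}$ the deviation is at most $\eta\sqrt\mu/2$ at every point of the net. Passing from the net to the sphere loses at most a factor of $2$, for both quadratic and linear forms. The two choices of $Z'$ give (a) and (b).

On a Gaussian instance, $Z$ is Gaussian with variance at most $1$. Bernstein's condition then holds for $Z^2$ with $v,b=O(1)$, and the same net argument gives the improved version of (a). It also holds with $v,b=O(1)$ for $(\hat x^\top\nu-y)^2$ on every instance, which proves (c). ∎
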